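# A sharp sensing condition for local formation stabilization with fail-safe connectivity maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formation links can be protected against intermittent sensing by halting any agent that loses sight of a neighbor. Progress then depends on agents repeatedly seeing all of their neighbors at once. This paper determines when that requirement can be dropped. A controller for planar single integrators is called fail-safe if it keeps every link in range under arbitrary link failures, from every safe configuration and every initial memory state. Near the target, every such controller confines a partially sighted agent to an explicit cone of velocities, up to a common drift. For generic targets satisfying a spacing assumption, fail-safe local stabilization under a given family of recurring sensing patterns is possible if and only if the cones generated by the agents' views share an interior direction, or all but at most one of them are the whole plane. Sufficiency needs no genericity, and the constructed controller also avoids collisions by means of a reliable proximity sensor. On triangle-free graphs, at most one agent can do without a full view. In contrast, certain rings whose radius exceeds the sensing radius can be stabilized although no agent ever has one.

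## I. Introduction

A decentralized formation controller acts on relative measurements, which are limited in range and may fail even within range. Each limitation is well understood separately. Agreement survives link failures as long as the working links are jointly connected over bounded time windows [2], [3], but these results do not keep neighbors within range. Links can be kept within range by safe regions [4], edge potentials [5], or navigation functions [6], and recent work also lets robots join and leave [7]. However, these methods protect a link by measuring it.

Related questions have been studied for oblivious robots. Kirkpatrick et al. [8] proved that connectivity-preserving convergence is impossible under unbounded asynchrony and slightly imprecise measurements, in a model where an active robot sees everything within range. Gathering when an adversary hides some robots is treated in [9], [10], without a range constraint.

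The closest work is that of Cheng, Kan, Rosenfeld, and Dixon [1], who treat both limitations together. Their agents follow a navigation function while sensing all formation neighbors and stand still otherwise. Accordingly, their convergence statement assumes that every agent recurrently has a full view. This is much stronger than joint connectivity, and it raises a question that appears not to have been asked. *Must a partially sighted agent stop, and if not, exactly which sensing patterns suffice?*

This paper answers the question for local stabilization by fail-safe controllers. An unseen neighbor must be within range of every common neighbor that is still seen, and this certifies a cone of safe velocities. Near the target, no fail-safe controller can use any other velocity, apart from a drift common to all agents. The cones yield a criterion that, under a spacing assumption, is sufficient for all targets and necessary for generic ones. No dwell time or bound on the length of a failure is needed. Safety holds globally and convergence is exact. Unlike the convergence statement in [1], however, it is local.

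The cones come from the geometry of intersections of congruent disks [11]. The convergence proof builds on max-consensus [13] and on the use of monotone coordinate extremes [3], [12].

Section II states the problem and Section III constructs the controller. Section IV analyzes connectivity, Section V proves the criterion, and Section VI applies it to triangle-free graphs, rings, and lattices.

## II. Problem Formulation

Point agents indexed by $\mathcal V=\{1,\dots,N\}$, $N\ge2$, move in the plane among finitely many point obstacles according to
$$\dot q_i=u_i .$$
The formation graph $G$ is undirected and connected. Its edges are called *links*, and $\mathcal N_i$ is the neighbor set of agent $i$. Given target positions $p_i$, write $e_i=q_i-p_i$ and $d_{ij}=\|q_i-q_j\|$. The formation is achieved when all $e_i$ agree.

Let $R$ be the sensing radius. The *safe set* $\Omega$ consists of the configurations in which $d_{ij}<R$ on every link and no agent coincides with another agent or an obstacle.

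A *pattern* is a set of working links. A *signal* is a right-continuous, piecewise constant choice of pattern with finitely many switches in bounded time. The *view* $S_i(t)\subseteq\mathcal N_i$ consists of the neighbors joined to $i$ by working links. It is *full* if it equals $\mathcal N_i$, and *partial* otherwise.

Agent $i$ knows its view and measures $q_j-q_i$, hence $e_j-e_i$, for $j\in S_i(t)$. As the collision terms in [1] require, it also has a reliable proximity sensor, which locates the agents and obstacles within a distance $\delta>0$. The following assumption is in force throughout.

**Assumption 1.** The target satisfies $\|p_i-p_j\|>\delta$ for all $i\ne j$, and $2\delta<\|p_i-p_j\|<R-\delta$ on every link.

A controller may give agent $i$ a finite-dimensional memory $m_i$. Both $u_i$ and $\dot m_i$ are functions of $m_i$, the view, and the current measurements. For each view, these functions are required to be continuous while the proximity sensor is silent. There is no communication.

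**Definition 1.** A controller is *fail-safe* if, for every obstacle set, every signal, every $q(0)\in\Omega$, and every initial memory, a solution exists on $[0,\infty)$, and every solution satisfies $d_{ij}<R$ on all links for as long as it is defined.

This is the kind of guarantee that stopping is meant to provide. As in self-stabilization [14], memory may help convergence but is not trusted for safety. Controllers whose safety depends on correctly initialized memory, an initial margin, or an initial period of perfect sensing fall outside the definition.

Fix a nonempty family $\mathcal P$ of patterns, known to the designer. A signal is *fair* if it takes values in $\mathcal P$ and spends infinite total time in each member. Let $\mathcal S_i$ be the set of views of agent $i$ that occur in $\mathcal P$. Let $\mathcal V_f$ be the set of agents with $\mathcal N_i\in\mathcal S_i$, and put $\mathcal V_u=\mathcal V\setminus\mathcal V_f$. The sensing condition of [1] requires $\mathcal V_u=\emptyset$.

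**Definition 2.** The formation is *stabilizable* under $\mathcal P$ if some fail-safe controller has the following property in the absence of obstacles. For every fair signal and every $\varepsilon>0$ there is $\eta>0$ such that $\max_i\|e_i(0)\|<\eta$ and $m(0)=0$ imply, for all $i,j$,
$$\sup_{t\ge0}\|e_i-e_j\|\le\varepsilon,\qquad \lim_{t\to\infty}(e_i-e_j)=0 .$$

## III. Control Development

Let $T\subseteq\mathcal V$. Call a vector $n$ *admissible* for $(i,T)$ at $q$ if
$$\|n\|=R\quad\text{and}\quad\|q_i+n-q_j\|\le R\ \text{ for all }j\in T.$$
Thus $q_i+n$ is a possible position of an agent that is linked to all of $T$ and is about to leave the range of $i$. Define the closed convex cones
$$\Sigma_i^T(q)=\{u:\ u^\top n\ge0\text{ for all admissible }n\},\qquad 
K_i^S(q)=\bigcap_{k\in\mathcal N_i\setminus S}\Sigma_i^{S\cap\mathcal N_k}(q). \tag{1}$$
They increase with $T$ and $S$, respectively. Also, $\Sigma_i^\emptyset=\{0\}$ and $K_i^{\mathcal N_i}=\mathbb R^2$.

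For a link $ij$ of target length $s$, the vectors admissible for $(i,\{j\})$ at $p$ form an arc of half-angle $\arccos(s/2R)$ about $p_j-p_i$. Hence $\sigma_{ij}:=\Sigma_i^{\{j\}}(p)$ is the sector about $p_j-p_i$ of half-angle $\arcsin(s/2R)$.

The *mobility cone* of agent $i$ is the open, possibly empty, convex cone
$$\mathcal K_i=\operatorname{conv}\bigcup_{S\in\mathcal S_i}\operatorname{int}K_i^S(p).$$
The criterion of this paper is that at least one of the following holds:

- **(C1)** $\mathcal K_i=\mathbb R^2$ for all agents but at most one.
- **(C2)** $\bigcap_{i\in\mathcal V}\mathcal K_i\neq\emptyset$.

Under (C1), the team can assemble around the exceptional agent. Under (C2), it corrects its shape by advancing in a common direction.

An *action* of agent $i$ is a pair $(g,S)$ with $S\in\mathcal S_i$ and $0\ne g\in\operatorname{int}K_i^S(p)$. It is *active* when $S_i(t)=S$. Each design below selects finitely many actions, and $\mathcal R_i$ denotes the union of their views. For $j\in\mathcal R_i$, agent $i$ estimates $e_j-e_i$ by
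$$\dot m_{ij}=-u_i+\mathbf 1_{\{j\in S_i(t)\}}\,(e_j-e_i-m_{ij}). \tag{2}$$
If all actions of agent $i$ use one view, then (2) is omitted and $m_{ij}$ stands for the measurement $e_j-e_i$. Write $\operatorname{sat}(x)=\min\{1,\max\{0,x\}\}$.

*Design 1.* Suppose $\mathcal K_i=\mathbb R^2$ for all $i\ne i_0$. For each such $i$, select actions whose vectors have unit length and positively span the plane. By compactness there is $\theta>0$ such that each of these selections satisfies $\max_g g^\top y\ge2\theta\|y\|$ for all $y$.

Draw an arc $i\to j$ for each $j\in\mathcal R_i$. No arc leaves the set of agents that cannot reach $i_0$, so this set is empty by Property 2 in the Appendix. Let $\pi(i)$ be the successor of $i$ on a shortest path to $i_0$. The nominal inputs are $\nu_{i_0}=0$ and
$$\nu_i=\sum_{(g,S)\text{ active}}\operatorname{sat}\big(g^\top m_{i\pi(i)}-\theta\|m_{i\pi(i)}\|\big)\,g . \tag{3}$$

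*Design 2.* Suppose (C2) holds and $\mathcal V_u\ne\emptyset$; if $\mathcal V_u=\emptyset$, Design 1 applies. Choose orthonormal coordinates in which $v=(1,0)$ lies in every $\mathcal K_i$. Each $i\in\mathcal V_u$ has two actions $(g_i^\pm,S_i^\pm)$ with
$$g_i^\pm=(x_i^\pm,\pm1),\qquad x_i^++x_i^->0 .$$
Indeed, if $v$ is interior to a single $K_i^S(p)$ with $S\in\mathcal S_i$, use that view twice with $x_i^\pm$ large. Otherwise, Carathéodory's theorem writes $v$ as a positive combination of two independent action vectors, and these can be rescaled to the stated form.

Choose $\kappa\in(0,1]$ with $\kappa|x_i^\pm|\le1$ for all $i\in\mathcal V_u$, and put $\ell^\pm(x,y)=\kappa x\pm y$. Then
$$\ell^+(g_i^-)\le0,\qquad \ell^-(g_i^+)\le0. \tag{4}$$
Any agent with a full view uses $\nu_i=\sum_{j\in\mathcal N_i}(e_j-e_i)$. With a partial view, an agent in $\mathcal V_f$ uses $\nu_i=0$, and an agent in $\mathcal V_u$ uses
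$$\nu_i=s_i^+g_i^++s_i^-g_i^-,\qquad 
s_i^\pm=\mathbf 1_{\{S_i(t)=S_i^\pm\}}\operatorname{sat}\Big(\max_{j\in\mathcal R_i}\ell^\pm(m_{ij})\Big). \tag{5}$$
Agents in $\mathcal V_f$ need no memory, and for them set $\mathcal R_i=\mathcal N_i$. By Property 2, the arcs $i\to j$, $j\in\mathcal R_i$, form a strongly connected digraph.

*The switched controller.* Both designs use the constraint profiles of [1], [6],
$$b(d)=1-\Big[\frac{d-R+\delta}{\delta}\Big]_+^2,\qquad B(d)=1-\Big[1-\frac d\delta\Big]_+^2 .$$
On $\Omega$, define
$$L(q)=\sum_{\text{links}}\log b(d_{ij})+\sum\log B(d)\le0,$$
where the second sum runs over all agent–agent and agent–obstacle distances. Let $\beta_i$ be the product of the factors $B(d)$ that involve agent $i$.

Choose $\rho\in(0,\delta/2]$ so that Property 1 holds for all selected actions, and set
$$\chi_i=\operatorname{sat}\Big(2-\frac2\rho\max_{j\in S_i(t)}\|e_j-e_i\|\Big),$$
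with an empty maximum equal to zero. The controller is
$$u_i=\begin{cases}\nu_i+\nabla_{q_i}L, & \text{if the view is full},\\ \chi_i\beta_i\nu_i, & \text{if the view is partial}.\end{cases} \tag{6}$$
Both branches use only data available to agent $i$. For each pattern, the closed loop is locally Lipschitz while $q\in\Omega$.

## IV. Connectivity Analysis

**Lemma 1.** Under (6), for every signal and every initial memory, the solution from any $q(0)\in\Omega$ exists for all time and remains in $\Omega$. Thus (6) is fail-safe and avoids all collisions.

*Proof.* The nominal inputs are bounded on $\Omega$, uniformly in the memory. Each term of $\dot L=\sum_i(\nabla_{q_i}L)^\top u_i$ will be bounded below.

*Case 1.* If agent $i$ has a full view, its term is $\|\nabla_{q_i}L\|^2+(\nabla_{q_i}L)^\top\nu_i\ge-\|\nu_i\|^2/4$.

*Case 2.* If the view is partial and $\chi_i=0$, the term vanishes.

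*Case 3.* Suppose the view is partial and $\chi_i>0$. Each collision term contributes at least $-2\|\nu_i\|/\delta$, because $\beta_i\le B(d)$ and $|B'|\le2/\delta$. Links with $d_{ik}<R-\rho$ contribute a bounded amount.

Now let $ik$ be a link with $d_{ik}\ge R-\rho$. Then $\|e_k-e_i\|\ge\delta-\rho\ge\rho$, whereas $\chi_i>0$ forces $\|e_j-e_i\|<\rho$ for every sensed $j$. Hence $k$ is not sensed, and Property 1 gives $\nu_i^\top(q_k-q_i)\ge0$. Since $\nabla_{q_i}\log b(d_{ik})$ is a nonnegative multiple of $q_k-q_i$, this link contributes a nonnegative amount.

Therefore $\dot L$ is bounded below by a constant. On any bounded time interval, link lengths stay away from $R$, collision distances stay away from zero, and the inputs are bounded. By (2), the memory stays bounded as well. The solution therefore extends to all time in $\Omega$. ∎

The next lemma shows that the cones (1) restrict every fail-safe controller.

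**Lemma 2.** For every fail-safe controller there is a constant $w\in\mathbb R^2$ with the following property. If there are no obstacles and $q$ satisfies the inequalities of Assumption 1 in place of $p$, then
$$u_i-w\in K_i^S(q)$$
for every agent $i$, every view $S$, and every value of $m_i$.

*Proof.* Fix $k\in\mathcal N_i\setminus S$, a vector $n$ admissible for $(i,S\cap\mathcal N_k)$ at $q$, and arbitrary memories. Use the constant pattern whose only working links join $i$ to $S$. For $0<\lambda\le\lambda_0$, with $\lambda_0$ small, form an initial configuration from three groups:

- Agent $i$ and the agents in $S$ keep their positions in $q$.
- Agent $k$ is placed at $q_i+(1-\lambda)n$.
- Any remaining agents are placed at distinct points very near $q_i+\delta'n/R$, where $\delta'$ is slightly larger than $\delta$.

This configuration lies in $\Omega$. For $j\in S\cap\mathcal N_k$, convexity gives $d_{jk}\le(1-\lambda)R+\lambda d_{ij}<R$. The third group is within range of $i$ and $k$, and also of each $j\in S$, because $d_{ij}<R-\delta$.

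The inequalities $2\delta<d_{ij}<R-\delta$ for $j\in S$, together with $R>3\delta$, also show that different groups are more than $\delta$ apart, with a margin independent of $\lambda$. Hence agent $i$ has the same measurements as at $q$ and the same initial input $u_i$. Agent $k$ senses nothing, so its input is a function $w_k(m_k)$ of its memory alone.

Take a solution for $\lambda=\lambda_0$. On a short interval $[0,t_0]$, independent of $\lambda$, translating the path of $k$ by $(\lambda_0-\lambda)n$ changes no measurement. It therefore produces a solution for $\lambda$, and each of these solutions has $d_{ik}<R$.

In the limit $\lambda\to0$, the paths satisfy $d_{ik}\le R$ on $[0,t_0]$ and $q_k(0)-q_i(0)=n$. Differentiating at $t=0$ gives
$$\big(u_i-w_k(m_k)\big)^\top n\ge0. \tag{7}$$
When $S=\emptyset$, every $n$ of length $R$ is admissible. Then (7) gives $w_i(m_i)=w_k(m_k)$ for all linked agents and all memories. Since $G$ is connected, these functions equal one constant $w$. For general $S$, (7) is now the claim. ∎

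## V. Convergence Analysis

**Definition 3.** The target is *generic* if the lines bounding the sectors $\sigma_{ij}$, two for each link, are pairwise distinct.

Almost every target is generic. Given two different links, one has an endpoint that is not on the other. Rotating that endpoint about the opposite end turns the lines of its link and leaves those of the other link fixed.

**Theorem 1.** Let Assumption 1 hold.

(a) If (C1) or (C2) holds, the formation is stabilizable under $\mathcal P$ by (6). More precisely, there are $C,\eta_0>0$ such that, for every fair signal and every $\eta\le\eta_0$, initial errors $e_i(0)$ and memory states $m_{ij}(0)$ of norm at most $\eta$ give $\|e_i(t)\|\le C\eta$ for all $t$, and all $e_i$ converge to a common limit. This remains true in the presence of obstacles farther than $\delta$ from every $p_i$.

(b) If the target is generic and neither condition holds, the formation is not stabilizable under $\mathcal P$.

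*Proof of (a).* When all $\|e_i\|$ are small, $\nabla L=0$ and $\chi_i=\beta_i=1$. It therefore suffices to prove the assertions for $\dot e_i=\nu_i$ and then take $\eta_0$ small.

Put $\hat e_{ij}=e_i+m_{ij}$. Either $\hat e_{ij}=e_j$, or (2) gives
$$\dot{\hat e}_{ij}=\mathbf 1_{\{j\in S_i(t)\}}(e_j-\hat e_{ij}). \tag{8}$$
The following consequence of variation of constants will be used. If $\dot y=a(t)(h(t)-y)$ with $a\ge0$, $\int_0^\infty a=\infty$, and $h$ bounded, then
$$\liminf h\le\liminf y\le\limsup y\le\limsup h. \tag{9}$$

*Design 1.* Let $s_i$ be the sum of the coefficients in (3), with $s_{i_0}=0$, so that $\|\dot e_i\|\le s_i$. Fix $i\ne i_0$ and abbreviate $m=m_{i\pi(i)}$ and $\hat e=\hat e_{i\pi(i)}$. A coefficient is positive only if $g^\top m>\theta\|m\|$. Hence, almost everywhere,
$$\frac{d}{dt}\|m\|\le\|\dot{\hat e}\|-\theta s_i,\qquad 
\frac{d}{dt}\|e_{\pi(i)}-\hat e\|\le s_{\pi(i)}-\|\dot{\hat e}\| .$$
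Adding and integrating gives
$$\theta\int_0^\infty s_i\,dt\le4\eta+\int_0^\infty s_{\pi(i)}\,dt .$$
By induction on the distance to $i_0$, every path $e_i$ has length $O(\eta)$, uniformly in the signal. This proves the bound and shows that each $e_i$ converges.

By (8) and (9), $m$ tends to $m_\infty=\lim(e_{\pi(i)}-e_i)$. If $m_\infty\ne0$, some action has $g^\top m_\infty-\theta\|m_\infty\|>0$. That action is active for infinite total time, which contradicts $\int s_i<\infty$. Hence all the limits agree.

*Design 2.* Let $M^\pm(t)$ be the maximum of $\ell^\pm$ over all points $e_i$ and $\hat e_{ij}$. These maxima are nonincreasing. To see this for $M^+$, consider a point that attains it.

If the point is an estimate obeying (8), or belongs to an agent in $\mathcal V_f$, it rests or moves toward a convex combination of the other points. If it is $e_i$ with $i\in\mathcal V_u$, then $\ell^+(m_{ij})\le0$ for all $j\in\mathcal R_i$. Thus $s_i^+=0$, and $\ell^+(\dot e_i)\le0$ by (4). In either case the right derivative of $\ell^+$ at the point is nonpositive. The argument for $M^-$ is symmetric.

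For $i\in\mathcal V_u$, put $\alpha_i^\pm(t)=\int_0^ts_i^\pm$. The displacement $e_i(t)-e_i(0)$ equals $\alpha_i^+g_i^++\alpha_i^-g_i^-$. Its value under $\ell^\pm$ is at most $M^\pm(0)-\ell^\pm(e_i(0))\le5\eta$. Taking the larger of the two values gives
$$5\eta\ \ge\ \kappa(x_i^+\alpha_i^++x_i^-\alpha_i^-)+|\alpha_i^+-\alpha_i^-|\ \ge\ \frac\kappa2(x_i^++x_i^-)(\alpha_i^++\alpha_i^-), \tag{10}$$
where the last step uses $\kappa|x_i^+-x_i^-|\le2$.

The agents in $\mathcal V_u$ therefore travel a distance $O(\eta)$. They converge and satisfy $\|e_i\|\le C\eta$ for some $C\ge2$. Every other point starts in the disk of radius $C\eta$ about the origin and moves only toward convex combinations of the points. Hence all points remain in that disk.

Fix $\ell\in\{\ell^+,\ell^-\}$, and let $\underline\ell_i$ and $\overline\ell_i$ be the lower and upper limits of $\ell(e_i)$. For $i\in\mathcal V_f$, (9) gives
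$$\underline\ell_i\ge\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\underline\ell_j,\qquad 
\overline\ell_i\le\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\overline\ell_j. \tag{11}$$
For $i\in\mathcal V_u$ and $j\in\mathcal R_i$, one has $\underline\ell_i\ge\underline\ell_j$. Otherwise (8), (9), and the convergence of $e_i$ would give $\liminf\ell(m_{ij})>0$. The corresponding $\alpha_i^\pm$ would then diverge, contrary to (10).

Consequently, if $i$ minimizes $\underline\ell_i$, so does every $j\in\mathcal R_i$. By strong connectivity, all $\underline\ell_i$ equal one number $c$.

By (11), a maximizer of $\overline\ell_i$ that lies in $\mathcal V_f$ has only maximizers as neighbors. Since $G$ is connected and $\mathcal V_u\neq\emptyset$, some maximizer lies in $\mathcal V_u$, where $\overline\ell_i=\underline\ell_i=c$. Hence $\ell(e_i)\to c$ for every $i$. As $\ell^+$ and $\ell^-$ are independent, (a) follows.

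*Proof of (b).* Put $K_i=\sum_{S\in\mathcal S_i}K_i^S(p)$. By Property 3, each $K_i$ is $\{0\}$, the plane, or a sector of opening in $(0,\pi)$, and $\operatorname{int}K_i=\mathcal K_i$. The same three alternatives hold for $\bigcap_iK_i$, so the failure of (C2) gives $\bigcap_iK_i=\{0\}$.

Obtain $K_i'$ by widening each sector slightly on both sides, leaving $\{0\}$ and the plane unchanged. For a small enough widening, the openings stay below $\pi$ and $\bigcap_iK_i'=\{0\}$.

By the last assertion of Property 3, there is $\varepsilon>0$ such that $\max_{i,j}\|e_i-e_j\|\le\varepsilon$ implies $K_i^S(q)\subseteq K_i'$ for all $i$ and $S\in\mathcal S_i$. Decrease $\varepsilon$ so that Lemma 2 applies at all such $q$.

Suppose a fail-safe controller stabilizes the formation, and fix a fair signal. For every sufficiently small $e(0)$, Lemma 2 yields
$$e_i(t)-e_i(0)-wt\in K_i'\qquad\text{for all }t\ge0 .$$
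Consider the convex cone
$$Y=\{(k_1+z,\dots,k_N+z):\ k_i\in K_i',\ z\in\mathbb R^2\}.$$
It contains $e(t)-e(0)-(e_1(t),\dots,e_1(t))$, which tends to $-e(0)$. The closure of $Y$ thus contains a neighborhood of the origin. By convexity, $Y=\mathbb R^{2N}$.

If some $K_i'$ is $\{0\}$, the failure of (C1) provides $j\ne i$ with $K_j'\ne\mathbb R^2$. Every $y\in Y$ satisfies $y_j-y_i\in K_j'$, a contradiction.

Otherwise, choose $y_i\in-\operatorname{int}K_i'$ for each $i$ and write $y_i=k_i+z$. Then $-z=k_i-y_i$ is interior to every $K_i'$. This contradicts $\bigcap_iK_i'=\{0\}$. ∎

**Corollary 1.** Suppose each $\mathcal S_i$ has a largest member under inclusion, as happens when a fixed set of links is lost and the others work. If (C1) or (C2) holds, the controller can be chosen memoryless.

*Proof.* Since $K_i^S$ increases with $S$, all actions can be assigned to the largest view. Then (2) is omitted. ∎

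## VI. Examples

None of the following results assumes a generic target. Negative statements are derived directly from Lemma 2, which applies along solutions that stay near the formation. Velocities are taken in the frame moving with $w$.

The first result covers the path graph simulated in [1]. On such graphs, the full-view requirement of [1] is necessary up to a single agent.

**Corollary 2.** If $G$ has no triangle, the formation is stabilizable if and only if $|\mathcal V_u|\le1$.

*Proof.* Sufficiency follows from (C1). Linked agents have no common neighbor, so every partial view has cone $\{0\}$. Two agents in $\mathcal V_u$ therefore never move relative to each other. ∎

With triangles, the answer can depend on the scale of the formation.

**Corollary 3.** (a) If the target fits in a closed disk of radius $R$ and $\mathcal V_f=\emptyset$, the formation is not stabilizable.

(b) Let the target be a regular $N$-gon of circumradius $r$, with $N\ge6$ even, and link each $i$ to $i\pm1$ and $i\pm2$ modulo $N$. Suppose the links $\{1,2\},\{3,4\},\dots$ never work and all others always work, so that no agent ever has a full view. The formation is stabilizable if and only if $r>R$, and then a memoryless controller suffices.

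*Proof.* (a) Let $o$ and $r\le R$ be the center and radius of the smallest disk containing the target. Start from the target contracted slightly about $o$.

Let $i$ be an agent farthest from $o$, at a distance $r'\le R$, and put $n=R(o-q_i)/r'$. The disk of radius $R$ about $q_i+n$ contains every agent, so $n$ is admissible for every $T$. Agent $i$ misses some neighbor, and Lemma 2 gives $u_i^\top(o-q_i)\ge0$. The largest distance from $o$ is therefore nonincreasing. It starts below $r$, so the team cannot approach a translate of the target.

(b) Necessity follows from (a). Let $r>R$. An odd agent $i$ misses only $i+1$ and senses the common neighbors $i-1$ and $i+2$. Its cone $K_i^S(p)$ thus contains $\sigma_{i,i-1}$ and $\sigma_{i,i+2}$.

A chord of length $s$ meets the tangent to the circumcircle at the angle $\arcsin(s/2r)$, which is less than $\arcsin(s/2R)$. The two opposite tangent directions at $p_i$ are therefore interior to these two sectors, one to each. Hence $K_i^S(p)=\mathbb R^2$. Even agents are symmetric, so (C1) holds and Corollary 1 applies. ∎

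Any $r>R$ is compatible with Assumption 1 when $N$ is large and $\delta$ is small. Under the stopping rule, no agent in this example ever moves.

The last result contrasts permanent and intermittent failures.

**Corollary 4.** Consider the triangular lattice patch
$$p_{(a,c)}=s\,(a+c/2,\ \sqrt3\,c/2),\qquad 1\le a\le n_1,\quad 1\le c\le n_2,$$
with $n_1,n_2\ge2$ and links between nearest neighbors.

(a) If even one link is absent from every pattern, the formation is not stabilizable.

(b) Suppose the $n_2$ agents with $a=n_1$ belong to $\mathcal V_f$. Suppose every other agent $(a,c)$ has a view that omits exactly one neighbor, either $(a,c+1)$ or $(a+1,c-1)$. Then the formation is stabilizable by a memoryless controller.

*Proof.* (a) Let $ik$ be the missing link and put $n=R(q_k-q_i)/d_{ik}$. At the target, each common neighbor $j$ satisfies
$$\|q_i+n-q_j\|^2=R^2-Rs+s^2<R^2 .$$
So $n$ is admissible near the formation, and $u_i^\top(q_k-q_i)\ge0$. The same holds with $i$ and $k$ exchanged. Thus $d_{ik}$ is nonincreasing and cannot recover from an initial value below $s$.

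(b) The omitted agent is linked to the sensed neighbor $(a+1,c)$. Hence $(1,0)$ is interior to the cone of the stated view, and (C2) holds with one view for each agent. ∎

The hypothesis of (b) can hold with $|\mathcal V_f|=n_2$, however large $n_1$ is. For each agent, take the pattern consisting only of the links to its prescribed view. Every other agent then sees at most one of its two or more neighbors.

*Remark.* The ring also explains why the criterion concerns local convergence. Consider the variant of the problem without proximity sensors or collision constraints. Theorem 1(a) holds there with $B\equiv1$. Lemma 2 holds at every safe configuration, since the third group can be placed at $q_i$. By the proof of Corollary 3(a), a ring with $r>R$ that starts inside a disk of radius less than $R$ can never unfold. That formation is locally stabilizable, but no fail-safe controller makes it globally attractive.

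## VII. Conclusion

A partially sighted agent need not stop, but near the target a fail-safe controller can move it, relative to a common drift, only in directions certified by common neighbors. For generic planar targets satisfying Assumption 1, conditions (C1) and (C2) decide exactly when these directions suffice for local stabilization. Two questions remain open: whether the estimator (2) can always be removed, and which sensing patterns permit global convergence.

## Appendix

This appendix proves the three geometric facts used above. Note first that if $g$ is interior to $\Sigma_i^T(p)$, then $g^\top n>0$ for every admissible $n$, because $g-tn$ remains in the cone for small $t>0$.

**Property 1.** Let $g\in\operatorname{int}K_i^S(p)$. For all sufficiently small $\rho>0$, one has $g^\top(q_k-q_i)>0$ whenever $q\in\Omega$, $k\in\mathcal N_i\setminus S$, $d_{ik}\ge R-\rho$, and $\|e_j-e_i\|\le\rho$ for all $j\in S$.

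*Proof.* Otherwise take counterexamples with $\rho\to0$. Along a subsequence, $k$ is fixed and $q_k-q_i\to n$, where $\|n\|=R$ and $g^\top n\le0$. For $j\in S\cap\mathcal N_k$, the inequality $d_{jk}<R$ gives $\|p_i+n-p_j\|\le R$ in the limit. Thus $n$ is admissible for $(i,S\cap\mathcal N_k)$ at $p$, a contradiction. ∎

**Property 2.** Let $U$ be a nonempty proper subset of $\mathcal V$, and let $v\ne0$. For some $i\in U$, the vector $v$ is not a positive combination of action vectors of $i$ whose views lie in $U$.

*Proof.* Suppose the contrary. Since $G$ is connected, there is $k\notin U$ for which $W=U\cap\mathcal N_k$ is nonempty. For $i\in W$, any view $S\subseteq U$ omits $k$, so $K_i^S(p)\subseteq\Sigma_i^W(p)$. Hence $v$ is interior to $\Sigma_i^W(p)$ for every $i\in W$.

The set
$$O=\{o:\|o-p_j\|\le R\text{ for all }j\in W\}$$
is compact and contains $p_k$. Let $o$ minimize $v^\top o$ on $O$. If $i\in W$ and $\|o-p_i\|=R$, then $o-p_i$ is admissible for $(i,W)$, so $v^\top(o-p_i)>0$. It follows that $o-tv\in O$ for small $t>0$, which contradicts minimality. ∎

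**Property 3.** Let the target be generic. Every cone obtained from the $\Sigma_i^T(p)$, $T\subseteq\mathcal N_i$, by finite sums and intersections is $\{0\}$, the plane, or a closed sector of opening in $(0,\pi)$. Moreover,
$$\mathcal K_i=\operatorname{int}\sum_{S\in\mathcal S_i}K_i^S(p).$$
Finally, if $q^l\to p$ modulo translations and $u^l\in K_i^S(q^l)$ converges to $u$, then $u\in K_i^S(p)$.

*Proof.* Consider closed convex sectors of opening at most $\pi$ whose clockwise edge is the clockwise edge of some $\sigma_{ij}$, and whose counterclockwise edge is the counterclockwise edge of some $\sigma_{i'j'}$. By genericity the two edges lie on different lines, so the opening is neither $0$ nor $\pi$.

A sum or intersection of two such sectors is $\{0\}$, the plane, or a sector that inherits each edge from one of the two. Together with $\{0\}$ and the plane, these sectors therefore form a class closed under both operations.

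For nonempty $T\subseteq\mathcal N_i$, the admissible vectors at $p$ form an intersection of arcs, one for each $j\in T$. Each arc is shorter than a semicircle, and its endpoints are perpendicular to the edges of $\sigma_{ij}$. No two arcs share an endpoint, so the intersection is empty or an arc of positive length. Accordingly, $\Sigma_i^T(p)$ is the plane or a sector in the above class. Since $\Sigma_i^\emptyset=\{0\}$, the first assertion follows.

Each nonzero $K_i^S(p)$ is thus the closure of its interior. If all of these cones are $\{0\}$, the second assertion is trivial. Otherwise their sum is the closure of the open convex set $\mathcal K_i$, which proves it.

For the last assertion, it suffices to treat each $\Sigma_i^T$ in (1). There is nothing to prove if $T$ is empty or if no vector is admissible at $p$. Otherwise, let $n$ be an interior point of the admissible arc. It satisfies all the distance inequalities strictly, so it is admissible at $q^l$ for large $l$. Hence $u^\top n\ge0$, and this extends to the whole arc by continuity. ∎
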